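# The Exact Computational Threshold for Ill-Conditioned Nonconvex Sparse Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for sparse learning models use extra features. To match the best model with $s^*$ nonzero entries, they return one with $s>s^*$ entries, and the ratio $s/s^*$ grows with the condition number $\kappa$. Second-order information is the usual remedy for ill-conditioning, so one may hope that it reduces this ratio. In this paper, we determine the best possible ratio when the Hessian is known exactly. For every fixed $\kappa>1$, matching the best $s^*$-sparse least squares model is NP-hard at every fixed ratio $s/s^*<\kappa$, and takes polynomial time once $s/s^*\ge\kappa$. More generally, the best achievable fraction of the optimal decrease in loss is exactly $\min\{1,s/(\kappa s^*)\}$. This proves a conjecture of Axiotis and Sviridenko assuming only $\mathrm P\ne\mathrm{NP}$, and with the sharp constant. The best previous lower bound excluded sublinear powers of $\kappa$ under a Small-Set Expansion hypothesis. The hardness persists when the Hessian is an L-BFGS matrix, and it extends to logistic regression and rank constraints.

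## 1 Introduction

A sparse learning model explains a response with a few out of many features. Its direct formulation is

$$\min_{\mathbf w\in\mathbb R^d}\ \mathcal F(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w)\qquad s.t.\ \|\mathbf w\|_0\le s^*, \tag{1}$$

with a smooth convex loss $\mathcal F$. The basic case is linear regression with design $X\in\mathbb R^{n\times d}$ and response $\mathbf y\in\mathbb R^n$:

$$\mathcal F(\mathbf w)=\frac1n\|\mathbf y-X\mathbf w\|_2^2 . \tag{2}$$

This case is already NP-hard [Natarajan, 1995]. Algorithms are therefore allowed $s\ge s^*$ nonzero entries, and are asked to reach the optimal value of Eq. (1) up to a small error $\epsilon$.

The required $s$ depends on the condition number $\kappa$, the ratio of the largest to the smallest curvature of $\mathcal F$. Many analyses need it only along sparse directions, where it is called the restricted condition number. Iterative hard thresholding works with $s=O(\kappa^2s^*)$ [Jain *et al.*, 2014]. Better thresholding operators work with $s>(2\kappa-1)s^*$ [Liu and Barber, 2020], and adaptive regularization also gives $s=O(\kappa s^*)$ [Axiotis and Sviridenko, 2021; 2022]. To cope with large $\kappa$, [Gao and Huang, 2018] combined hard thresholding with stochastic L-BFGS. However, their theorem still asks for $s/s^*$ of order at least $\kappa^2$. This leaves a basic question: how much sparsity could curvature information save, if it were exact and used in the best possible way?

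For Eq. (2) the whole Hessian is part of the input, so this is a question of computational complexity. The hardness result of [Foster *et al.*, 2015] allows a large ratio $s/s^*$, but does not control $\kappa$. The lower bound of [Liu and Barber, 2020] controls $\kappa$, but applies only to thresholded gradient steps. In [Axiotis and Sviridenko, 2021], it was conjectured that no polynomial-time algorithm achieves $s=O(\kappa^{1-\beta}s^*)$ for a fixed $\beta>0$. Recently, [Lin *et al.*, 2026] derived this statement from the randomized exact-volume Small-Set Expansion Hypothesis. Their theorem does not give NP-hardness, and it does not locate the threshold.

In this paper, we settle both points. Define the decrease in loss and its best $s$-sparse value by

$$\Delta(\mathbf w)=\mathcal F(\mathbf 0)-\mathcal F(\mathbf w),\qquad \Delta_s=\max_{\|\mathbf w\|_0\le s}\Delta(\mathbf w). \tag{3}$$

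Fix $\kappa>1$ and a ratio $\alpha=s/s^*\ge1$, and consider Eq. (2) with $X^TX$ of condition number at most $\kappa$. Unless $\mathrm P=\mathrm{NP}$, the largest fraction of $\Delta_{s^*}$ that a polynomial-time algorithm can guarantee is

$$\min\{1,\ \alpha/\kappa\}. \tag{4}$$

Our main contribution is the hardness half (Theorem 1). A short rounding argument supplies the matching algorithm (Theorem 2). In particular, the threshold for matching the optimal loss is $s=\kappa s^*$. Thus, in the worst case, even the exact Hessian saves less than a factor of two in sparsity over the first-order method of [Liu and Barber, 2020].

**Notation** Vectors are bold, $\mathbf 1$ is the all-ones vector, $\circ$ is the entrywise product, and $[m]=\{1,\dots,m\}$. We often regard $\mathbf z\in\mathbb R^d$ as a random variable by choosing a uniform coordinate. Thus $E[\mathbf z^2]=\|\mathbf z\|_2^2/d$ and $\Pr[\mathbf z\neq0]=\|\mathbf z\|_0/d$. All inputs are rational. The condition number of Eq. (2) is that of $X^TX$.

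## 2 Hard Instances for Nonconvex Sparse Learning Models

This section turns a 3SAT formula $\varphi$ into an instance of Eq. (2). Algorithm 1 summarizes the construction.

The loss will have low curvature on a subspace $\mathcal Z$, and $\kappa$ times higher curvature on $\mathcal Z^\perp$. If $\varphi$ is satisfiable, some sparse vector lies almost inside $\mathcal Z$, and each of its coordinates earns about one unit of decrease. Otherwise, a coordinate earns only about $1/\kappa$ units on average.

The only hardness result we use is the following consequence of the PCP theorem [Arora *et al.*, 1998] and parallel repetition [Raz, 1998]. A *Label Cover instance* with alphabet $\Lambda$ is a bipartite multigraph whose left vertices have equal degrees, with a map $\pi_e:\Lambda\to\Lambda$ on each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of the left vertex $u$ to the label of $v$.

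**Fact 1.** *For every $\zeta>0$ there are an integer $a$ and a polynomial-time map from formulas $\varphi$ to Label Cover instances with alphabet $[a]$, with the following properties. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\zeta$ fraction of the edges.*

The construction depends on an integer $q\ge2$ and a rational $\gamma>1$. Set

$$p=\frac1q,\qquad m_\ell=q^{2(\ell-1)}\ \ (1\le\ell\le q+1),\qquad N=m_{q+1},\qquad \delta=\frac{p^2}{N},\qquad \zeta=\frac{\delta p^2}{8N}. \tag{5}$$

Let $a$ be given by Fact 1 for this $\zeta$, and let $T=(16a^2N/p^2)^2$. None of these numbers depends on $\varphi$.

**The Consistency Subspace** We first make the instance smooth, following [Khot, 2002]. Let $U_0$ be its set of left vertices. The new left vertex set is $U=U_0^T$ and the new alphabet is $\Lambda=[a]^T$. A vertex $u\in U$ has one edge for each position $j\in[T]$ and each original edge $e_0=(u^{(j)},v_0)$ at its $j$-th entry. The right endpoint of this edge is $(j,u^{(-j)},v_0)$, where $u^{(-j)}$ lists the other entries of $u$. Its map applies $\pi_{e_0}$ in position $j$ and leaves the other positions unchanged. The new instance has three properties.

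- **(P1)** Every fiber $\pi_e^{-1}(\mu)$ has at most $a$ labels.
- **(P2)** For a uniform edge $e$ at any $u\in U$, two distinct labels have the same image under $\pi_e$ with probability at most $1/T$. Indeed, they must agree outside position $j$, which is possible for at most one $j$.
- **(P3)** Both conclusions of Fact 1 still hold. A satisfying labeling extends entrywise. Conversely, after conditioning on $j$ and $u^{(-j)}$, the $j$-th entries of the labels form a labeling of the original instance, and $e_0$ is a uniform original edge.

Consider vectors $\mathbf h=(\mathbf h_u)_{u\in U}$ with blocks $\mathbf h_u\in\mathbb R^\Lambda$. For an edge $e$ at $u$, let $(\pi_e\mathbf h_u)(\mu)=\sum_{\lambda\in\pi_e^{-1}(\mu)}h_u(\lambda)$. As in [Guruswami *et al.*, 2016; Briët *et al.*, 2017], we impose the constraints as linear equations:

$$\mathcal C=\{\mathbf h:\ \pi_e\mathbf h_u=\pi_{e'}\mathbf h_{u'}\ \text{ for all edges } e=(u,v),\ e'=(u',v)\}. \tag{6}$$

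**Sampling at Many Scales** Next, consider the following experiment. Choose a scale $\ell\in[q]$ uniformly and put $m=m_\ell$. Choose $u_1,\dots,u_m\in U$ independently and uniformly. For $j\in[m]$ and $\lambda\in\Lambda$, choose independent bits $\xi_{j,\lambda}$ with mean $p/m$. Define

$$Z[\mathbf h]=\sum_{j=1}^m\sum_{\lambda\in\Lambda}h_{u_j}(\lambda)\Big(\xi_{j,\lambda}-\frac pm\Big). \tag{7}$$

The experiment is realized by a uniform point of the finite set

$$\Omega=[q]\times U^N\times[qN]^{[N]\times\Lambda}. \tag{8}$$

We use the first $m$ vertices, and set $\xi_{j,\lambda}=1$ when the corresponding element of $[qN]$ is at most $N/m$. Hence $Z[\mathbf h]$ is a vector in $\mathbb R^d$ with $d=|\Omega|$, and it is linear in $\mathbf h$. Let $\mathcal Z=\{Z[\mathbf h]:\mathbf h\in\mathcal C\}$. Every $Z[\mathbf h]$ has mean zero, so $\mathbf 1\perp\mathcal Z$.

The random scale is what removes the need for an expansion hypothesis. Label Cover does not exclude vectors $\mathbf h$ whose mass sits on a tiny fraction $f$ of the blocks. When $mf\gg1$, the sum in Eq. (7) averages many such blocks. When $mf\ll p$, they affect too few coordinates to matter. A given value of $f$ is therefore harmful at only a negligible share of the scales. Sampling labels with biased bits goes back to [Dinur and Safra, 2005]. Linear measurements at many scales also appear in [Bhattiprolu, 2026], for a different problem.

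**The Regression Instance** Let $P$ be the orthogonal projection onto $\mathcal Z$, and set

$$X=\gamma I-(\gamma-1)P,\qquad \mathbf y=\mathbf 1/\gamma,\qquad n=d,\qquad s^*=pd. \tag{9}$$

Write $\kappa_0=\gamma^2$. Then $X^TX=I+(\kappa_0-1)(I-P)$, so its eigenvalues lie in $\{1,\kappa_0\}$. Also $X^T\mathbf y=\mathbf 1$ and $\mathcal F(\mathbf 0)=1/\kappa_0$. Therefore,

$$\Delta(\mathbf w)=E\big[\,2\mathbf w-\mathbf w^2-(\kappa_0-1)(\mathbf w-P\mathbf w)^2\,\big]. \tag{10}$$

For fixed $q$, the dimension $d$ is polynomial in the size of $\varphi$. Gaussian elimination gives a rational basis of $\mathcal Z$, and then $P$, in polynomial time.

> **Algorithm 1** Reduction from 3SAT to Eq. (2).
>
> **Input:** a formula $\varphi$; constants $q$ and $\gamma$.
> **Output:** $X$, $\mathbf y$, $s^*$.
>
> 1. Apply Fact 1 with $\zeta$ from Eq. (5), and pass to $T$-tuples.
> 2. Compute a basis of $\mathcal C$ in Eq. (6).
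> 3. Apply Eq. (7) to this basis at every point of $\Omega$.
> 4. Compute the projection $P$ onto the span of the resulting vectors.
> 5. **Return** the instance in Eq. (9).

## 3 Hardness Analysis

We prove three lemmas and then the main theorem. Call a block $\mathbf h_u$ *heavy* if $\|\mathbf h_u\|_2^2\le N$ and $\|\mathbf h_u\|_\infty>p$.

**Lemma 1.** *If $\varphi$ is satisfiable, then $\mathcal C$ contains a vector whose blocks are all standard basis vectors. Otherwise, at most a $\delta$ fraction of the blocks of any $\mathbf h\in\mathcal C$ are heavy.*

This is the decoding argument of [Guruswami *et al.*, 2016; Briët *et al.*, 2017], adapted to our parameters.

*Proof.* For the first claim, take the indicator vectors of the labels in a satisfying labeling.

For the second, suppose that more than a $\delta$ fraction of the blocks are heavy. For a right vertex $v$, let $\mathbf h_v$ be the common value of $\pi_e\mathbf h_u$ over the edges $e=(u,v)$, and let

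$$\mathcal L_v=\{\mu:\ |h_v(\mu)|>3p/4\}.$$

Give $v$ a uniformly random label from $\mathcal L_v$ if this list is nonempty. Give each $u$ with a heavy block a label $\lambda_u$ with $|h_u(\lambda_u)|>p$. Label the remaining vertices arbitrarily.

Fix $u$ with a heavy block, and call $\lambda$ *significant* if $|h_u(\lambda)|>p/(4a)$. There are at most $16a^2N/p^2=\sqrt T$ significant labels. By (P2) and a union bound over pairs, $\pi_e$ is injective on them for at least half of the edges $e=(u,v)$ at $u$.

Consider such an edge. Each fiber contains at most one significant label. By (P1), its other labels contribute at most $p/4$ in absolute value. It follows that $\pi_e(\lambda_u)\in\mathcal L_v$. It also follows that the fiber of every $\mu\in\mathcal L_v$ contains a label with $|h_u(\lambda)|>p/2$, so $|\mathcal L_v|\le4N/p^2$. The edge is thus satisfied with probability at least $p^2/(4N)$.

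The expected fraction of satisfied edges exceeds $\delta\cdot\frac12\cdot\frac{p^2}{4N}=\zeta$, which contradicts (P3). □

The next lemma is the heart of the proof.

**Lemma 2.** *Let $0<\theta\le1$ and $q\ge331/\theta^5$.*

*(i) If $\varphi$ is satisfiable, some $\mathbf z\in\mathcal Z$ has $E[\mathbf z^2]\le p$ and $\|\mathbf z+p\mathbf 1\|_0\le pd$.*

*(ii) Otherwise, every $\mathbf z\in\mathcal Z$ with $E[\mathbf z^2]\le p$ satisfies $\Pr[|\mathbf z|>\theta]\le\theta p$.*

*Proof.* Since the bits are independent, every $\mathbf h\in\mathbb R^{U\times\Lambda}$ satisfies

$$E\big[Z[\mathbf h]^2\mid\ell\big]=p\Big(1-\frac p{m_\ell}\Big)E_u\|\mathbf h_u\|_2^2, \tag{11}$$

where $E_u$ averages over $U$.

For (i), take $\mathbf h$ from Lemma 1, with $\mathbf h_u$ the indicator of $\lambda_u$, and put $\mathbf z=Z[\mathbf h]$. Eq. (11) gives $E[\mathbf z^2]\le p$. Moreover, $\mathbf z+p=\sum_{j=1}^m\xi_{j,\lambda_{u_j}}$, which is nonzero with probability at most $p$.

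For (ii), write $\mathbf z=Z[\mathbf h]$ with $\mathbf h\in\mathcal C$. Since $p\le1/2$, Eq. (11) gives

$$E_u\|\mathbf h_u\|_2^2\le2. \tag{12}$$

At scale $\ell$, divide the blocks into three classes:

1. *flat* blocks, with $\|\mathbf h_u\|_2^2\le m_\ell$ and $\|\mathbf h_u\|_\infty\le p$;
2. *intermediate* blocks, with $m_\ell<\|\mathbf h_u\|_2^2\le m_{\ell+1}$;
3. *exceptional* blocks, which are all the others.

Splitting the outer sum in Eq. (7) by the class of $\mathbf h_{u_j}$ gives $\mathbf z=\mathbf z_1+\mathbf z_2+\mathbf z_3$.

An exceptional block is heavy or has squared norm above $m_{\ell+1}$. By Lemma 1 and Eq. (12), the fraction of such blocks is at most $\delta+2/m_{\ell+1}$. Hence

$$\Pr[\mathbf z_3\ne0\mid\ell]\le m_\ell\Big(\delta+\frac2{m_{\ell+1}}\Big)\le3p^2. \tag{13}$$

Each block is intermediate at no more than one scale. At each scale, apply Eq. (11) to the vector that keeps only the intermediate blocks. Averaging over $\ell$ gives

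$$E[\mathbf z_2^2]\le\frac1q\cdot p\,E_u\|\mathbf h_u\|_2^2\le2p^2. \tag{14}$$

For the flat blocks, recall that independent centered variables $A_j$ satisfy

$$E\Big[\Big(\sum_jA_j\Big)^4\Big]\le3\Big(\sum_jE[A_j^2]\Big)^2+\sum_jE[A_j^4]. \tag{15}$$

Fix $\ell$ and let $m=m_\ell$. Then $\mathbf z_1=\sum_{j=1}^mY_j$, where $Y_j$ is the inner sum in Eq. (7) if $\mathbf h_{u_j}$ is flat, and zero otherwise. The $Y_j$ are independent and centered, and $E[Y_j^2]\le2p/m$ by Eq. (12).

The second and fourth moments of $\xi_{j,\lambda}-p/m$ are at most $p/m$. For a flat block $\mathbf h_u$, Eq. (15) therefore gives

$$E[Y_j^4\mid u_j=u]\le\frac{3p^2}{m^2}\|\mathbf h_u\|_2^4+\frac pm\|\mathbf h_u\|_\infty^2\|\mathbf h_u\|_2^2\le\frac{4p^2}m\|\mathbf h_u\|_2^2 .$$

Thus $E[Y_j^4]\le8p^2/m$. A second use of Eq. (15) yields

$$E[\mathbf z_1^4\mid\ell]\le3(2p)^2+8p^2=20p^2. \tag{16}$$

If $|\mathbf z|>\theta$, then $|\mathbf z_1|>\theta/2$, or $|\mathbf z_2|>\theta/2$, or $\mathbf z_3\neq0$. By Eqs. (13), (14), (16) and Markov's inequality,

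$$\Pr[|\mathbf z|>\theta]\le\frac{320p^2}{\theta^4}+\frac{8p^2}{\theta^2}+3p^2\le\frac{331p^2}{\theta^4}\le\theta p .$$

This proves (ii). □

Lemma 2 limits the number of large entries of $\mathbf z$, but not their size. This is enough, because no coordinate can contribute more than $1$ inside the expectation in Eq. (10).

**Lemma 3.** *For $\kappa_0\ge1$ and real $w,z$,*

$$2w-w^2-(\kappa_0-1)(w-z)^2\le\min\Big\{1,\ \frac1{\kappa_0}+2|z|\Big\}. \tag{17}$$

*If $w=0$, the left side is at most $0$.*

*Proof.* The first bound follows from $2w-w^2\le1$. For the second, the maximum over $w$ is attained at $w=(1+(\kappa_0-1)z)/\kappa_0$ and equals $1/\kappa_0+(1-1/\kappa_0)(2z-z^2)$. The last claim is immediate. □

We can now prove the main result.

**Theorem 1.** *Fix $\kappa>1$, $\alpha\ge1$ and $\rho$ with $\alpha/\kappa<\rho\le1$. There is a constant $\epsilon>0$ for which the following task is NP-hard. Given $s^*$ and an instance of Eq. (2) with condition number at most $\kappa$ and $\mathcal F(\mathbf 0)\le1$, find $\mathbf w$ such that*

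$$\|\mathbf w\|_0\le\alpha s^*,\qquad\Delta(\mathbf w)\ge\rho\,\Delta_{s^*}-\epsilon. \tag{18}$$

*In particular, for every $1\le\alpha<\kappa$ it is NP-hard to find an $\alpha s^*$-sparse vector whose loss is within $\epsilon$ of the optimum of Eq. (1).*

*Proof.* Choose a rational $\gamma>1$ such that $\kappa_0=\gamma^2$ satisfies $\kappa_0<\kappa$ and $\alpha/\kappa_0<\rho$. Then choose $\theta\in(0,1]$ so small that

$$\frac\alpha{\kappa_0}+(4\alpha^{3/2}+1)\theta<\rho(1-\kappa_0\theta). \tag{19}$$

Run Algorithm 1 with $q=\lceil331/\theta^5\rceil$, and define

$$c=p(1-\kappa_0\theta),\qquad c'=p\Big(\frac\alpha{\kappa_0}+(4\alpha^{3/2}+1)\theta\Big).$$

By Eq. (19), $0<c'<\rho c$.

Suppose that $\varphi$ is satisfiable. Let $\mathbf w^*=\mathbf z+p\mathbf 1$ with $\mathbf z$ from Lemma 2(i). Then $\|\mathbf w^*\|_0\le s^*$, $P\mathbf w^*=\mathbf z$, $E[\mathbf w^*]=p$ and $E[(\mathbf w^*)^2]\le p+p^2$. Since $p\le\theta$, Eq. (10) gives

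$$\Delta_{s^*}\ge2p-(p+p^2)-(\kappa_0-1)p^2=p-\kappa_0p^2\ge c. \tag{20}$$

Suppose that $\varphi$ is unsatisfiable, and let $\|\mathbf w\|_0\le\alpha s^*=\alpha pd$. We claim that $\Delta(\mathbf w)\le c'$, and we may assume $\Delta(\mathbf w)>0$. Eq. (10) and the Cauchy–Schwarz inequality give

$$E[\mathbf w^2]\le2E[\mathbf w]\le2\sqrt{\alpha p\,E[\mathbf w^2]},$$

so $E[\mathbf w^2]\le4\alpha p$. The projection $\mathbf z=P\mathbf w$ obeys the same bound. Applying Lemma 2(ii) to $\mathbf z/(2\sqrt\alpha)$ shows that $|\mathbf z|>2\sqrt\alpha\,\theta$ on at most a $\theta p$ fraction of the coordinates.

Now apply Lemma 3 inside Eq. (10). We use the bound $1$ on these coordinates, the bound $1/\kappa_0+4\sqrt\alpha\,\theta$ on the rest of the support of $\mathbf w$, and the bound $0$ elsewhere. This gives

$$\Delta(\mathbf w)\le\theta p+\alpha p\Big(\frac1{\kappa_0}+4\sqrt\alpha\,\theta\Big)=c'. \tag{21}$$

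Finally, let $\epsilon=(\rho c-c')/2$. Any $\mathbf w$ satisfying Eq. (18) has $\Delta(\mathbf w)\ge c'+\epsilon$ if $\varphi$ is satisfiable, and $\Delta(\mathbf w)\le c'$ otherwise. Comparing $\Delta(\mathbf w)$ with a fixed rational between these values decides $\varphi$. The last statement is the case $\rho=1$. □

**Remark 1.** *The condition number in Theorem 1 is global, so it bounds the restricted condition number at every sparsity level. The loss is also the average of the functions $f_i(\mathbf w)=\|X\mathbf w\|_2^2/d-2w_i+1/\kappa_0$, which all have the same Hessian. Thus, assuming smoothness of the individual summands, as in [Gao and Huang, 2018], does not help. Randomized algorithms are excluded as well unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Let $\kappa_r$ denote the condition number restricted to $r$-sparse directions.

**Corollary 1.** *Let $g$ be nondecreasing, with $g(\kappa)<\kappa$ for at least one $\kappa>1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\epsilon$ can, on all instances of Eq. (2), return a vector with loss within $\epsilon$ of the optimum of Eq. (1) and with sparsity*

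$$s\le g(\kappa_{s+s^*})\,s^*. \tag{22}$$

*Proof.* On the instances of Theorem 1, we have $\kappa_{s+s^*}\le\kappa$. Apply the theorem with $\rho=1$ and $\alpha=\max\{1,g(\kappa)\}<\kappa$. □

The choice $g(\kappa)=C\kappa^{1-\beta}$ with $0<\beta\le1$ is the conjecture of [Axiotis and Sviridenko, 2021]. The corollary also excludes $C\kappa/\log(1+\kappa)$ and $0.99\kappa$.

One might still hope for better results when the curvature is simple enough for a limited-memory method to represent exactly.

**Corollary 2.** *For every $\nu>0$, Theorem 1 holds on instances where $(X^TX)^{-1}$ is an L-BFGS matrix, built from a multiple of the identity with at most $d^\nu$ exact curvature pairs. These pairs may be given to the algorithm.*

*Proof.* Replace $\Omega$ by $\Omega\times[K]$, repeating each coordinate $K$ times. This changes neither $\dim\mathcal Z$ nor the distribution of any $\mathbf z\in\mathcal Z$, so Lemma 2 and Theorem 1 still hold. A polynomially large $K$ gives $\dim\mathcal Z\le d^\nu$.

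Take an orthogonal basis of $\mathcal Z$. Each of its vectors $\mathbf u$ satisfies $X^TX\mathbf u=\mathbf u$. The inverse BFGS update for the pair $(\mathbf u,\mathbf u)$ is $H\mapsto(I-\Pi)H(I-\Pi)+\Pi$, where $\Pi$ projects onto $\mathbf u$. Starting from $I/\kappa_0$, these updates produce $(I-P)/\kappa_0+P=(X^TX)^{-1}$. □

**Remark 2.** *The Hessian of a hard instance has at most two distinct eigenvalues. Without the sparsity constraint, conjugate gradients would solve it in at most two steps. Curvature information thus removes the effect of $\kappa$ on the unconstrained problem, while the sparse problem still pays the full factor $\kappa$.*

## 4 Tightness and Other Models

We now show that Theorem 1 cannot be improved, and then transfer it to two other models.

### 4.1 A Matching Algorithm

The algorithm combines two standard tools: the perspective relaxation [Frangioni and Gentile, 2006; Pilanci *et al.*, 2015] and pipage rounding [Ageev and Sviridenko, 2004].

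**Theorem 2.** *Given integers $s\ge s^*\ge1$, an accuracy $\epsilon>0$, and an instance of Eq. (2) with condition number at most $\kappa$, a deterministic algorithm finds an $s$-sparse $\hat{\mathbf w}$ with*

$$\Delta(\hat{\mathbf w})\ge\min\Big\{1,\frac s{\kappa s^*}\Big\}\Delta_{s^*}-\epsilon, \tag{23}$$

*in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* We may assume $\mathcal F(\mathbf 0)>0$. Write $\Delta(\mathbf w)=2\mathbf g^T\mathbf w-\mathbf w^TQ\mathbf w$, with $Q=X^TX/n$ and $\mathbf g=X^T\mathbf y/n$. Put $\alpha=s/s^*$. By bisection, find positive rationals $\mu,L$ with $\mu I\preceq Q\preceq LI$ that are tight enough to give

$$\sigma:=\min\{1,\alpha\mu/L\}\ge\min\{1,\alpha/\kappa\}-\frac\epsilon{2\mathcal F(\mathbf 0)}.$$

For $\mathbf b\in[0,1]^d$ with $\sum_ib_i\le s^*$, define

$$\Psi(\mathbf w,\mathbf b)=\Delta(\mathbf w)-\mu\sum_i\Big(\frac1{b_i}-1\Big)w_i^2. \tag{24}$$

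When $b_i=0$, we require $w_i=0$ and omit that term. The function $\Psi$ is concave, because $\Delta(\mathbf w)+\mu\|\mathbf w\|_2^2$ is concave and $w_i^2/b_i$ is jointly convex. Taking $\mathbf b$ to be the indicator of an optimal support shows that $\max\Psi\ge\Delta_{s^*}\ge0$. Since $\Psi\le\Delta$, we may restrict to $\|\mathbf w\|_2\le2\|\mathbf g\|_2/\mu$. Convex programming then finds a feasible pair with $\Psi(\mathbf w,\mathbf b)\ge\Delta_{s^*}-\epsilon/2$.

Let $\bar t_i=\alpha b_i/(1+(\alpha-1)b_i)$. Since $\bar t_i\le\min\{1,\alpha b_i\}$, the vector $\bar{\mathbf t}$ lies in the polytope

$$\mathcal T=\Big\{\mathbf t\in[0,1]^d:\ \sum_it_i\le s\Big\}.$$

Put $v_i=\sigma w_i/\bar t_i$, with $v_i=0$ if $\bar t_i=0$, and define

$$\Phi(\mathbf t)=\Delta(\mathbf v\circ\mathbf t)-L\sum_iv_i^2\,t_i(1-t_i). \tag{25}$$

We have $1/\bar t_i-1=(1/b_i-1)/\alpha$, $\sigma\le1$ and $\sigma L/\alpha\le\mu$. Hence

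$$\Phi(\bar{\mathbf t})=2\sigma\mathbf g^T\mathbf w-\sigma^2\mathbf w^TQ\mathbf w-\frac{\sigma^2L}\alpha\sum_i\Big(\frac1{b_i}-1\Big)w_i^2\ \ge\ \sigma\Psi(\mathbf w,\mathbf b).$$

The function $\Phi$ is convex because $Q\preceq LI$. Start from $\bar{\mathbf t}$. While the current point is not a vertex of $\mathcal T$, take a line through it within its smallest face, and move to the endpoint with the larger value of $\Phi$. Each move lowers the dimension of the face and does not decrease $\Phi$. After at most $d$ moves we reach a vertex $\mathbf t$, which is a 0/1 vector with at most $s$ ones.

The vector $\hat{\mathbf w}=\mathbf v\circ\mathbf t$ is $s$-sparse, and $\Delta(\hat{\mathbf w})=\Phi(\mathbf t)\ge\sigma(\Delta_{s^*}-\epsilon/2)$. Since $\Delta_{s^*}\le\mathcal F(\mathbf 0)$, Eq. (23) follows. □

**Remark 3.** *Theorems 1 and 2 prove Eq. (4). At $s=s^*$, they show that $1/\kappa$ is the optimal approximation ratio for the explained variance in subset selection. Forward regression attains the ratio $1-e^{-\lambda}$ when the Gram matrix of the normalized columns has smallest eigenvalue at least $\lambda$ [Das and Kempe, 2011]. A condition number of at most $1/\lambda$ implies this assumption. Hence, on this class, every fixed ratio above $\lambda$ is NP-hard, and the greedy guarantee is optimal to first order as $\lambda\to0$.*

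### 4.2 Logistic Regression and Rank Constraints

The second model studied in [Gao and Huang, 2018] is logistic regression, where $f_i(\mathbf w)=\log(1+\exp(\mathbf x_i^T\mathbf w))-y_i\mathbf x_i^T\mathbf w$ and $y_i\in\{0,1\}$. We say that it has condition number at most $\kappa$ if, for some $\mu>0$, we have $\mu I\preceq\nabla^2\mathcal F(\mathbf w)\preceq\kappa\mu I$ whenever $\mathcal F(\mathbf w)\le\mathcal F(\mathbf 0)$.

**Corollary 3.** *Fix $1\le\alpha<\kappa$. For logistic regression with condition number at most $\kappa$, it is NP-hard to find an $\alpha s^*$-sparse vector whose loss is within $\epsilon/d^2$ of the optimum of Eq. (1), where $\epsilon>0$ is a suitable constant.*

*Proof.* Take $X,\gamma,c,c'$ from the proof of Theorem 1 with $\rho=1$. We keep $\Delta$ for the least squares decrease. Choose $\eta\in(0,1)$ with $\gamma^2/(1-\eta)\le\kappa$ and $c'/(1-\eta)<c$. Let $\psi(t)=\log\cosh(t/2)$. Then $\psi(0)=\psi'(0)=0$ and $0<\psi''\le1/4$. Choose $t_0>0$ such that $\psi''\ge(1-\eta)/4$ on $[-t_0,t_0]$.

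Fix an integer $M>t_0/(2\psi(t_0))$ and let $b=1/(2Md)$. Repeat each row of $X$ exactly $2Md$ times. Give $Md+1$ copies the label $1$ and the others the label $0$. With $\mathbf v=X\mathbf w$, the decrease in logistic loss is

$$\Delta^{\log}(\mathbf w)=E[b\mathbf v-\psi(\mathbf v)].$$

If this is nonnegative, then $\psi(\|\mathbf v\|_\infty)\le bd\,\|\mathbf v\|_\infty$. Since $\psi(t)/t$ increases for $t>0$, this forces $\|\mathbf v\|_\infty\le t_0$. On the initial sublevel set, the Hessian therefore lies between $(1-\eta)X^TX/(4d)$ and $X^TX/(4d)$. So the condition number is at most $\kappa$.

For any $\omega>0$, the substitution $\mathbf w=(4\gamma b/\omega)\mathbf w'$ preserves supports and gives

$$E[b\mathbf v-\omega\mathbf v^2/8]=\frac{2\gamma^2b^2}\omega\,\Delta(\mathbf w').$$

The left side is at most $\Delta^{\log}(\mathbf w)$ for $\omega=1$. For $\omega=1-\eta$, it is at least $\Delta^{\log}(\mathbf w)$ on the initial sublevel set.

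By Eq. (20), a satisfiable formula gives an $s^*$-sparse vector with $\Delta^{\log}\ge2\gamma^2b^2c$. By Eq. (21), an unsatisfiable one gives $\Delta^{\log}\le2\gamma^2b^2c'/(1-\eta)$ for every $\alpha s^*$-sparse vector. The gap is a positive constant times $d^{-2}$. □

Finally, we replace sparse vectors by low-rank matrices.

**Corollary 4.** *Theorem 1 holds for least squares in a matrix variable $W\in\mathbb R^{d\times d}$, with $\operatorname{rank}(W)$ in place of $\|\mathbf w\|_0$.*

*Proof.* Let $\mathbf w$ be the diagonal of $W$, and use the loss

$$\frac1d\Big(\|\mathbf y-X\mathbf w\|_2^2+\kappa_0\sum_{i\ne j}W_{ij}^2\Big).$$

Its condition number is at most $\kappa_0$. For $\mathbf z\in\mathcal Z$, let $D_{\mathbf z}$ be the diagonal matrix with diagonal $\mathbf 1+(\kappa_0-1)\mathbf z$. Since $\|P\mathbf w\|_2^2=\max_{\mathbf z\in\mathcal Z}(2\mathbf z^T\mathbf w-\|\mathbf z\|_2^2)$, the decrease in loss satisfies

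$$d\,\Delta(W)=\max_{\mathbf z\in\mathcal Z}\Big(2\langle D_{\mathbf z},W\rangle-\kappa_0\|W\|_F^2-(\kappa_0-1)\|\mathbf z\|_2^2\Big).$$

For fixed $\mathbf z$, maximizing over matrices of rank at most $s$ means finding a best rank-$s$ approximation of $D_{\mathbf z}/\kappa_0$. By the Eckart–Young theorem, a diagonal matrix with at most $s$ nonzero entries is optimal. Thus the best decrease at rank $s$ equals $\Delta_s$ for every $s$, and Eqs. (20) and (21) apply unchanged. □

The method of [Liu and Barber, 2020] also works for rank ratios above $2\kappa-1$, so it is within a factor of two of optimal in this setting too.

## 5 Conclusion

We have determined how many extra features an efficient algorithm needs for sparse least squares. For each fixed condition number $\kappa$, the threshold is $s=\kappa s^*$, and below it the achievable fraction of the optimal decrease is $s/(\kappa s^*)$. The lower bound assumes only $\mathrm P\ne\mathrm{NP}$ and applies to every polynomial-time use of second-order information. It concerns worst-case optimization at fixed $\kappa$. It does not give the threshold when $\kappa$ grows with the dimension, and it does not address estimation under random noise.
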